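# Local and Superlinear Convergence of Nonsymmetric Variable Metric Methods: Sharp Bounds on the Asymmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a family of updates from Huang's class with two parameters, $\beta$ and $\theta$. For $\theta=1$ it is the symmetric class for which Ritter proved local and superlinear convergence with a step size of one. With Huang's search direction $H_j'g_j$, Ritter's theorem extends, under his assumptions on the function, to every $\beta$ and all $|\theta-1|<3/2$, although bounded deterioration fails for $|\theta-1|>1$. The constant $3/2$ cannot be increased. For every $\theta>5/2$ and all sufficiently large $\beta$, the method converges only linearly on a quadratic in two variables, from open sets of arbitrarily accurate initial data. With the direction $H_jg_j$, the theorem, including positive definiteness of the matrices, holds exactly when $|\theta-1|\le1$.

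AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: Variable metric method, Huang class, superlinear convergence, bounded deterioration, counterexample.

## SIGNIFICANCE AND EXPLANATION

Variable metric methods build up an approximation to the inverse Hessian matrix while they minimize a function. With exact line searches many different updating rules produce the same points. Without line searches the choice of rule matters. The usual convergence proofs show that a single update can hardly increase the error in the matrix.

This paper finds how far one may depart from the symmetric rules. Some rules can magnify the error in one iteration and still converge rapidly, because the next search direction exposes enough of the new error to have it removed. We determine the degree of asymmetry at which this compensation can first fail.

## 1. Introduction

Huang [6] described a large class of variable metric methods for minimizing a function $F(x)$. His matrices $H_j$ need not be symmetric, and his search direction is $H_j'g_j$, where $g_j$ is the gradient and the prime denotes transposition. With exact line searches, members with the same scale factor generate the same points (Dixon [3]). Much less is known about the class when the step size is one.

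Broyden, Dennis and Moré [1] proved local and superlinear convergence of the BFGS and DFP methods by the principle of bounded deterioration. They also treated the rank one methods of McCormick and Pearson [9], with the direction $H_jg_j$. Ritter [11] restricted Huang's class to its symmetric updates that satisfy the quasi-Newton equation. He proved local convergence, with square summable error ratios, for all constant parameters other than those of the symmetric rank one formula. Later work covers variable parameters [2], [5], [13], convergence of the matrices [4], explicit rates [12], and counterexamples with line searches [7], [8]. It concerns symmetric updates. We know of no corresponding theory for the nonsymmetric rank two members.

We ask how far Ritter's theorem extends into Huang's class. We keep his parameter, normalized to one real number $\beta$, and add a parameter $\theta$ that equals one on his class. The answer depends on the search direction.

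* For $H_j'g_j$ the theorem holds for every $\beta$ if $-1/2<\theta<5/2$ (Theorem 1). For $\theta>5/2$ and large $\beta$, convergence can be merely linear. For $\theta<-1$ and large $\beta$, the method can break down (Theorem 2).
* For $H_jg_j$ the theorem holds if $0\le\theta\le2$ and fails for every other $\theta$ and every $\beta$ (Theorems 1 and 3). If $\beta=0$ and $\theta>2$ or $\theta<-1$, the iterates can diverge to infinity.

Thus the critical values of $|\theta-1|$ are $3/2$ and $1$, respectively. All counterexamples use $F(x)=\frac12\|x\|^2$ and a symmetric positive definite $H_0$. For the direction $H_j'g_j$ we do not decide the cases $\theta=5/2$ and $-1\le\theta\le-1/2$.

## 2. Preliminary results

Vectors carry the Euclidean norm and matrices the Frobenius norm. A matrix $H$, symmetric or not, is called positive definite if $x'Hx>0$ for all $x\neq0$. We use the hypothesis of [11].

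**Assumption 1.** $F$ has continuous second derivatives near $z\in\mathbb R^n$, its gradient vanishes at $z$, and its Hessian matrix $G=G(z)$ is positive definite. Moreover, $\|G(x)-G\|\le L\|x-z\|$ near $z$.

Write
$$x_{j+1}=x_j-s_j,\qquad p_j=\frac{s_j}{\|s_j\|},\qquad d_j=\frac{g_j-g_{j+1}}{\|s_j\|}.$$
Huang's update is
$$H_{j+1}=H_j+\rho\,\frac{p_ju_j'}{u_j'd_j}-\frac{H_jd_jv_j'}{v_j'd_j},\tag{2.1}$$
where $u_j=\alpha_1p_j+\alpha_2H_j'd_j$ and $v_j=\beta_1p_j+\beta_2H_j'd_j$. For $F(x)=x^2/2$ in one variable, all error ratios after the first equal $|1-\rho|$. We therefore take $\rho=1$. As in [11], $\beta_1,\beta_2$ are constants with nonzero sum, and we scale them so that $\beta_1=1-\beta$, $\beta_2=\beta$.

Direct multiplication turns (2.1) into
$$H_{j+1}=H_j+\frac{(p_j-H_jd_j)v_j'}{v_j'd_j}+\theta_j\,\frac{p_j\big[(d_j'H_jd_j)p_j-(d_j'p_j)H_j'd_j\big]'}{(d_j'p_j)(v_j'd_j)},\tag{2.2}$$
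where
$$\theta_j=(\alpha_1\beta_2-\alpha_2\beta_1)\,d_j'p_j/u_j'd_j .\tag{2.3}$$
We use $\theta_j$ as the second parameter. For $\theta_j=1$ and symmetric $H_j$, (2.2) is formula (2.3) of [11]; it is BFGS for $\beta=0$ and DFP for $\beta=1$. For $\theta_j=0$ the correction has rank one.

The step is $s_j=K_jg_j$. We call it *transposed* if $K_j=H_j'$ and *direct* if $K_j=H_j$. Both methods are invariant under affine changes of variables, so we may assume in the proofs that $z=0$ and $G=I$. Put
$$E_j=K_j-I,\qquad Z_j=E_j(I+\beta E_j)^{-1},$$
$$\sigma_j=1-\theta_j,\qquad P_j=I-p_jp_j',\qquad M_j=P_j+\sigma_jp_jp_j'.$$
Then
$$E_j=Z_j(I-\beta Z_j)^{-1},\qquad K_j^{-1}-I=-\big(I+(1-\beta)Z_j\big)^{-1}Z_j,\tag{2.4}$$
whenever the inverses exist. We often omit the index $j$ and write $+$ for $j+1$.

The following identity is classical for the BFGS and DFP updates [1].

**Lemma 1.** Suppose that $d=p$, $v'd\ne0$, and $Z$ exists. Then $Z_+$ exists, and $Z_+=PZM$ for the transposed step, while $Z_+=MZP$ for the direct step.

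*Proof:* By transposition it suffices to treat $K=H$. In orthonormal coordinates with $p=e_1$ we have $v'd=1+\beta a$ and, by (2.2),
$$H-I=\begin{pmatrix}a&\ell'\\ f&D\end{pmatrix},\qquad H_+-I=\begin{pmatrix}0&\dfrac{\sigma \ell'}{1+\beta a}\\[2mm] 0&D-\dfrac{\beta f\ell'}{1+\beta a}\end{pmatrix}.\tag{2.5}$$
This proves the case $\beta=0$.

Otherwise let $B=I+\beta E$, so that $Z=(I-B^{-1})/\beta$. The lower right block of $B_+$ is the Schur complement $S$ of the entry $1+\beta a$ in $B$, and is therefore nonsingular. The last $n-1$ columns of $B^{-1}$ consist of the row $-\beta\ell'S^{-1}/(1+\beta a)$ above $S^{-1}$. Those of $B_+^{-1}$ are the same, except that this row is multiplied by $\sigma$. The first column of $B_+^{-1}$ is $e_1$. Hence $Z_+=MZP$. ∎

For the transposed step on $\frac12\|x\|^2$, take $E=fp'$ with $f\perp p$, and let $x$ be any nonzero multiple of $K^{-1}p$. Then $E_+=\sigma E$, however small $f$ and $x$ are. If $|\sigma|>1$, the bounded deterioration inequality of [1] therefore fails in every norm.

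## 3. Superlinear convergence

**Algorithm**

*Step 0:* Select $\beta$, the type of step, $x_0$, and a matrix $H_0$, which need not be symmetric. Set $j=0$. Stop if $g_0=0$.

*Step 1:* Set $s_j=K_jg_j$ and $x_{j+1}=x_j-s_j$. Stop if $g_{j+1}=0$.

*Step 2:* Select $\theta_j$ and form $H_{j+1}$ from (2.2). Increase $j$ by one and return to Step 1.

In this section Assumption 1 holds and
$$|\theta_j-1|\le\Sigma,\quad\text{where }\Sigma<\tfrac32\text{ (transposed step) or }\Sigma=1\text{ (direct step)}.\tag{3.1}$$
Constants depend only on $F,z,\beta,\Sigma$. Put
$$a_j=p_j'Z_jp_j,\qquad b_j=\|P_jZ_jp_j\|,\qquad r_j=\|Z_jp_j\|,$$
so that $r_j^2=a_j^2+b_j^2$.

**Lemma 2.** If $\eta$ is sufficiently small, $\|Z_j\|\le\eta$ and $0<\|x_j\|\le\eta$, then $H_{j+1}$ is defined and

i) $\|x_{j+1}\|/\|x_j\|=O(r_j+\|x_j\|)$, and this ratio is at most $1/2$;

ii) the identity of Lemma 1 holds with an error $O(\|x_j\|)$;

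iii) $s_{j+1}/\|s_j\|=-Z_jp_j+O(\eta r_j+\|x_j\|)$.

*Proof:* We have $g=x+O(\|x\|^2)$ and $K=I+O(\eta)$, so $\|s\|$ and $\|x\|$ are comparable. Since $x_+=(K^{-1}-I)s+x-g$, (2.4) gives
$$x_+/\|s\|=-Zp+O(\eta r+\|x\|).\tag{3.2}$$
This proves i).

Next, $d=\int_0^1G(x-ts)p\,dt=p+O(\|x\|)$. The right side of (2.2) is smooth near $H=I$, $d=p$, and $Z$ is a smooth function of $H$ near $I$. Thus ii) follows from Lemma 1.

In particular $K_+=I+O(\eta)$, so $s_+=x_++O(\eta\|x_+\|)$. Now (3.2) gives iii). ∎

As in [11], the proof rests on a recursion for a scalar measure of the error. For the direct step we take $\psi_j=\|Z_j\|^2$. For the transposed step the measure has to depend on the search direction. With $\gamma=2\Sigma/3<1$, we take
$$\psi_j=\|P_jZ_jP_j\|^2+\frac12a_j^2+\frac{1+\gamma}{2}\,b_j^2 .$$
In both cases $0\le\psi_j\le\|Z_j\|^2$.

**Lemma 3.** There is a constant $C$ such that, under the hypotheses of Lemma 2, with $\eta$ sufficiently small and $x_{j+1}\ne0$,
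$$\|Z_{j+1}\|^2\le\tfrac92\psi_j+C\eta\|x_j\|,\tag{3.3}$$
$$\psi_{j+1}\le\psi_j-\tfrac{1-\gamma}{4}\,r_j^2+C\eta\|x_j\|.\tag{3.4}$$

*Proof:* For the direct step both inequalities follow from Lemma 2 and
$$\|MZP\|^2\le\|ZP\|^2=\|Z\|^2-r^2.$$

Consider the transposed step. Since $PZM=PZP+\sigma PZpp'$, Lemma 2 gives
$$\|Z_+\|^2=\|PZP\|^2+\sigma^2b^2+O(\eta\|x\|),\tag{3.5}$$
which implies (3.3). Splitting $Z_+$ along $p_+$ instead gives
$$\|Z_+\|^2=\|P_+Z_+P_+\|^2+r_+^2+\|\ell\|^2,\qquad \ell=P_+Z_+'p_+ .\tag{3.6}$$
We show that $\|\ell\|^2$, which the next update discards, offsets much of the term $\sigma^2b^2$.

Let
$$\kappa=-\|s_+\|/\|s\|,\qquad \chi=p'p_+,\qquad e=\eta r+\|x\|,\qquad R=\eta(r^2+r_+^2+\|x\|).$$
By Lemma 2, $Zp=\kappa p_++O(e)$ and $e(|\kappa|+r_++e)=O(R)$. Hence
$$a=\kappa\chi+O(e),\qquad b^2=\kappa^2(1-\chi^2)+O(R).$$
Also $Z_+p=\sigma PZp+O(\|x\|)$, and therefore
$$\ell'P_+p=p_+'Z_+p-\chi a_+=\sigma\kappa(1-\chi^2)-\chi a_++O(e).$$
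For the vector $w=\frac13\sigma\kappa P_+p$ it follows that
$$\ell'w=\tfrac13(\sigma^2b^2-\sigma aa_+)+O(R),\qquad\|w\|^2=\tfrac19\sigma^2b^2+O(R).$$
Consequently
$$\|\ell\|^2\ge2\ell'w-\|w\|^2=\tfrac59\sigma^2b^2-\tfrac23\sigma aa_++O(R).$$

Combining this with (3.5) and (3.6), we obtain
$$\begin{aligned}\|P_+Z_+P_+\|^2-\|PZP\|^2&\le-r_+^2+\tfrac49\sigma^2b^2+\tfrac23\sigma aa_++O(R)\\&\le-r_+^2+\gamma b^2+\tfrac\gamma2(a^2+a_+^2)+O(R).\end{aligned}$$
By the definition of $\psi$, this is
$$\psi_+-\psi\le-\tfrac{1-\gamma}{2}(r^2+r_+^2)+O(R).$$
For small $\eta$, (3.4) follows. ∎

**Theorem 1.** Let Assumption 1 and (3.1) hold. For every real $\beta$ there are $\delta,C^*>0$ with the following property. If
$$\varepsilon:=\|H_0-G^{-1}\|+\|x_0-z\|\le\delta,$$
then the algorithm is well defined and

i) every $H_j$ is positive definite, $\|H_j-G^{-1}\|\le C^*\varepsilon$, and $\{H_j^{-1}\}$ is bounded;

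ii) either some $x_j$ equals $z$, or $x_j\to z$ superlinearly and
$$\sum_{j=0}^\infty\left(\frac{\|x_{j+1}-z\|}{\|x_j-z\|}\right)^2\le C^*\varepsilon^2 .$$

*Proof:* In the normalized variables let $\varepsilon_1=\|Z_0\|+\|x_0\|=O(\varepsilon)$. Choose $C_1\geq1$ with $C_1^2\ge\frac92+10CC_1$, and put $\eta=C_1\varepsilon_1$. For small $\delta$, Lemmas 2 and 3 apply with this $\eta$.

Suppose that $\|Z_i\|\le\eta$ for $i\le j$ and that $x_{j+1}\neq0$. Then $\|x_i\|\le2^{-i}\varepsilon_1$ for $i\le j+1$. By (3.4), $\psi_j\le\varepsilon_1^2+2C\eta\varepsilon_1$. By (3.3),
$$\|Z_{j+1}\|^2\le\tfrac92\varepsilon_1^2+10C\eta\varepsilon_1\le\eta^2.$$
Induction and (2.4) now give i).

If the sequence is infinite, summing (3.4) gives $\sum r_j^2=O(\varepsilon^2)$. Part i) of Lemma 2 then gives ii). Returning to the original variables changes only the constants. ∎

The proof also covers (2.1) with constant coefficients $\alpha_1=1-\alpha$, $\alpha_2=\alpha$. In the induction, (2.3) gives $\theta_j=\beta-\alpha+O(\eta)$. It therefore suffices that $-1/2<\beta-\alpha<5/2$ for the transposed step, or $0<\beta-\alpha<2$ for the direct step.

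## 4. Counterexamples

From now on $n=2$, $F(x)=\frac12\|x\|^2$, and $\theta_j=\theta$ is constant, with $|\sigma|>1$. Recurrences for unit steps on this function were used by Powell [10] to compare BFGS and DFP.

We say that something occurs for *arbitrarily good data* if it occurs for some $(x_0,H_0)$, with $H_0$ symmetric and positive definite, in every neighborhood of $(0,I)$. Scaling $x_0$ scales all iterates and leaves the matrices unchanged, so only $H_0$ needs attention. Each example extends to $n>2$ on using $\operatorname{diag}(H_0,I)$ and padding $x_0$ with zeros.

**Lemma 4.** Let $p,\bar x$ be unit vectors with $|p'\bar x|\le0.9$. For the transposed step let $\bar Z$ satisfy $p'\bar Z=0$, $\bar Zp\neq0$. For the direct step let $\bar Zp=0$, $p'\bar Z\ne0$. If $\|\bar Z\|$ is sufficiently small, there are $x_0$ and a symmetric $H_0=I+O(\|\bar Z\|)$ such that $Z_1=\bar Z$ and $x_1$ is a nonzero multiple of $\bar x$. The constants depend only on $\beta,\theta$.

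*Proof:* Take $p=e_1$. Write $\sigma f$ for the nonzero off-diagonal entry of $\bar Z$ and $D$ for its last diagonal entry. Put
$$Z_0=\begin{pmatrix}a&f\\ f&D\end{pmatrix},\qquad x_0=p+\kappa\bar x .$$
By (2.4), $s_0=p$ provided that
$$\kappa\big(I+(1-\beta)Z_0\big)\bar x=-Z_0p.$$
The second component of this equation does not contain $a$. Since $|\bar x_2|>0.4$, it determines $\kappa=O(\|\bar Z\|)$, with $\kappa\ne0$. The first component then determines $a=O(\|\bar Z\|)$. Thus $x_1=\kappa\bar x$, and Lemma 1 gives $Z_1=\bar Z$. ∎

By (2.5), $E_j$ has rank at most one for $j\ge1$. At such an iteration, rotate and scale so that $s_j=e_1$, and write $x_{j+1}=(\xi,\zeta)'$. Call the iteration *regular* if $\xi\zeta\neq0$. In this section $T=\operatorname{tr}E_j$ and $a=e_1'E_je_1$.

At a regular iteration, the relation $E_j(e_1+x_{j+1})=-x_{j+1}$ shows that $x_{j+1}$ spans the range of $E_j$. Hence $E_jx_{j+1}=Tx_{j+1}$, and
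$$a=-(1+T)\xi,\qquad E_j=\begin{pmatrix}a&(T-a)\xi/\zeta\\ a\zeta/\xi&T-a\end{pmatrix}.\tag{4.1}$$
The update is defined exactly when $1+\beta a\ne0$. By (2.5), its trace is then
$$T_+=\frac{T-a}{1+\beta a}.\tag{4.2}$$

### The transposed step

Here (2.5) and (4.1) give
$$E_+=\frac1{1+\beta a}\begin{pmatrix}0&0\\ \sigma a\zeta/\xi&T-a\end{pmatrix}.$$
With $h=(T-\theta a)/(1+\beta a)$ we obtain
$$x_{j+2}=(0,-h\zeta)',\qquad s_{j+1}=(\xi,(1+h)\zeta)'.$$
Resolving $x_{j+2}$ along and across $s_{j+1}$ gives
$$\xi_+=\frac{-h(1+h)\zeta^2}{\|s_{j+1}\|^2},\qquad|\zeta_+|=\frac{|h\xi\zeta|}{\|s_{j+1}\|^2}.$$
So the next iteration is regular if $0<|h|<1$.

Introduce
$$y=\frac{T}{1+\beta T},\qquad q=\frac{a}{1+\beta T},\qquad\Delta=\log(\zeta^2/\xi^2).$$
The preceding formulas become
$$\begin{gathered}y_+=y-q,\qquad T_+=\frac{y_+}{1-\beta y_+},\qquad h=\frac{y-\theta q}{1-\beta y_+},\\ \Delta_+=-\Delta-2\log(1+h),\qquad q_+=\frac{1+T_+}{1+h}\cdot\frac{y-\theta q}{1+e^{\Delta_+}}.\end{gathered}\tag{4.3}$$
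Furthermore,
$$1+\beta a=\frac{1-\beta y_+}{1-\beta y},\qquad\frac{\|x_{j+2}\|}{\|x_{j+1}\|}=\frac{|h|}{\sqrt{1+e^{-\Delta}}}.\tag{4.4}$$

At $y=q=\Delta=0$, the linear part of the recursion for $Y=(y,q)'$ is
$$A=\begin{pmatrix}1&-1\\ 1/2&-\theta/2\end{pmatrix}.$$
Its characteristic polynomial takes the values $5/2-\theta$, $(1-\theta)/2$, $1/2$ at $-1,0,1$. For $\theta>5/2$ its eigenvalues therefore satisfy
$$\lambda_1<-1,\qquad0<\lambda_2<1.$$
For $\theta<-1$ we have $\det A>1$. In both cases the spectral radius $\Lambda$ exceeds one. We assume that one of these cases holds.

In the next lemma the iterations $j=1,\dots,N+1$ are relabelled $i=-N,\dots,0$.

**Lemma 5.** Let $\bar Y_i=(\bar y_i,\bar q_i)'$ satisfy $\bar Y_{i+1}=A\bar Y_i$. Suppose that, for some $c>0$,
$$\|\bar Y_i\|\le\Lambda^i/c,\qquad|\bar q_i|\ge c\Lambda^{2i}\qquad(i\le0).\tag{4.5}$$
There are $\varepsilon_0,C>0$, depending only on $\theta,c$, with the following property. Suppose that
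$$0<\varepsilon\le\varepsilon_0,\qquad|\beta|\varepsilon\le2,\qquad\beta\varepsilon\bar y_i\le1-c\quad(i\le0).$$
Start (4.3) at $i=-N$ from $Y=\varepsilon\bar Y_{-N}$, $\Delta=0$. Then all iterations up to $i=0$ are regular, and
$$\|Y_i-\varepsilon\bar Y_i\|\le C\varepsilon^2\Lambda^{2i},\qquad|\Delta_i|\le C\varepsilon\Lambda^i.\tag{4.6}$$
For infinitely many $N$ these runs arise from symmetric matrices $H_0=I+O(\Lambda^{-N})$, where the constant may depend on $\beta$.

*Proof:* Assume (4.6) up to an index $i<0$. We shall fix $C$ first and then make $C\varepsilon_0$ small, so the $O$-constants below do not depend on $C$.

We have $\|Y_i\|=O(\varepsilon\Lambda^i)$. Since $y_{i+1}=y_i-q_i$, also $1-\beta y_{i+1}\ge c/2$. Hence $h_i$ and $T_{i+1}$ are $O(\varepsilon\Lambda^i)$. The same holds at earlier indices, and summation gives $\Delta_{i+1}=O(\varepsilon\Lambda^i)$. Thus
$$Y_{i+1}=AY_i+O(\varepsilon^2\Lambda^{2i}).$$
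Since $\|A^k\|=O(\Lambda^{3k/2})$, the accumulated error is
$$O\Big(\varepsilon^2\sum_{k\ge0}\Lambda^{3k/2+2(i-k)}\Big)=O(\varepsilon^2\Lambda^{2i}).$$
This proves (4.6) for $i+1$ if $C$ is large enough. By (4.5) and (4.6), $y_i-\theta q_i$ differs from $2\varepsilon\bar q_{i+1}$ by less than $\varepsilon|\bar q_{i+1}|$. Hence $h_i\ne0$, and regularity persists.

The starting state $(y,q,0)$, which has $q\neq0$, is produced by
$$Z_1=(1,1)'(q,\;y-q),\qquad x_1=K_1^{-1}e_1.$$
For large $N$, Lemma 4 applies with $p=(1,-1)'/\sqrt2$, provided that $y\ne2q$. Equality cannot hold for two consecutive $N$, because $(2,1)'$ is an eigenvector of $A$ only when $\theta=1$. ∎

To follow a run beyond $i=0$, let $\theta>5/2$ and put
$$m=q/y,\qquad k(m)=\frac{1-\theta m}{1-m},\qquad X=(\Delta,m).$$
Then (4.3) reads $y_+=(1-m)y$, $h=T_+k(m)$ and $X_+=\Phi_{T_+}(X)$. The map $\Phi_T$ is given by
$$\Delta_+=-\Delta-2\log\big(1+Tk(m)\big),\qquad m_+=\frac{(1+T)k(m)}{(1+Tk(m))(1+e^{\Delta_+})}.$$
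Let $m_*=1-\lambda_1=1+\Lambda$. The vector $(1,m_*)'$ is an eigenvector of $A$ for $\lambda_1$, and
$$k(m_*)=2m_*,\qquad \nu:=\tfrac12\,\frac{dk}{dm}(m_*)=\frac{\lambda_2}{\lambda_1}\in(-1,0).$$

**Lemma 6.** Let $\theta>5/2$. For small $T<0$, the map $\Phi_T$ has a fixed point $X(T)=(0,m_*)+O(T)$. There are uniformly equivalent norms $\|\cdot\|_T$ and constants $c_1,\rho_0>0$, independent of $T$, such that
$$\|\Phi_T(X)-X(T)\|_T\le(1-c_1|T|)\,\|X-X(T)\|_T$$
whenever $\|X-X(T)\|_T\le\rho_0$.

*Proof:* The map $\Phi_0$ fixes $(0,m_*)$, and its Jacobian there has eigenvalues $-1$ and $\nu$. The implicit function theorem gives $X(T)$. The Jacobian of $\Phi_T$ at $X(T)$ is
$$\begin{pmatrix}-1&-4\nu T+O(T^2)\\ m_*/2+O(T)&\nu+O(T)\end{pmatrix}.$$
Its eigenvalues are
$$-1+\frac{2\nu m_*}{1+\nu}\,T+O(T^2)\qquad\text{and}\qquad\nu+O(T).$$
Choose corresponding left eigenvectors $U_T,V_T$, smooth in $T$, with $U_T=(1,O(T))$. Put $\|X\|_T=\max(|U_TX|,|V_TX|)$.

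The second derivatives of the first component of $\Phi_T$ are $O(T)$, and hence so are those of $U_T\Phi_T$. Let $\varrho=\|X-X(T)\|_T$. Since $\nu T>0$, there is $c_2>0$ such that
$$|U_T(\Phi_T(X)-X(T))|\le(1-c_2|T|)\varrho+O(|T|\varrho^2),$$
$$|V_T(\Phi_T(X)-X(T))|\le(|\nu|+O(|T|))\varrho+O(\varrho^2).$$
The assertion follows for small $\rho_0$ and $|T|$. ∎

**Theorem 2.** Let the transposed step be used on $F(x)=\frac12\|x\|^2$, $n=2$, with a constant $\theta>5/2$ or $\theta<-1$.

i) For every $\beta$ there is $c^*>0$ such that, for arbitrarily good data, $\|x_{j+1}\|\ge c^*\|x_j\|>0$ for some $j$. Thus the uniform estimate of Theorem 1 fails.

ii) For every sufficiently large $\beta$ there are arbitrarily good data for which Step 2 requires division by zero.

iii) If $\theta>5/2$ and $\beta$ is sufficiently large, there are arbitrarily good data for which the sequence is infinite and
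$$\lim_{j\to\infty}\frac{\|x_{j+1}\|}{\|x_j\|}=\frac{\sqrt2\,(1+\Lambda)}{\beta}\big(1+O(1/\beta)\big)\in(0,1).$$
The same limit is obtained from all data in a neighborhood of each of these.

*Proof:* We first choose a solution $\bar Y_i$, $i\in\mathbb Z$, that satisfies (4.5).

If the eigenvalues of $A$ are real, take $\bar Y_i=\lambda^i(1,1-\lambda)'$, where $\lambda$ is a dominant eigenvalue. If they are $\Lambda e^{\pm\mathrm i\omega}$, take the real solution with $\bar q_i=\Lambda^i\cos(i\omega+\phi)$. For almost every $\phi$ none of these cosines vanishes. By the Borel–Cantelli lemma, for almost every $\phi$ only finitely many $i\le0$ have $|\cos(i\omega+\phi)|<\Lambda^i$. In either case (4.5) holds, and it continues to hold, with another $c$, after any shift or rescaling of the solution.

The sequence $\bar y_i$ tends to zero as $i\to-\infty$. It is unbounded, because $\bar q_i=\bar y_i-\bar y_{i+1}$. After a change of sign if necessary, there is a first index with $\bar y_i\ge1$. Shifting and rescaling, we may assume that
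$$\bar y_1=1,\qquad\sup_{i\le0}\bar y_i<1.$$

i) Given $\beta$, fix a sufficiently small $\varepsilon$ in Lemma 5. Then
$$h_{-1}=\frac{2\varepsilon\bar q_0+O(\varepsilon^2)}{1-\beta y_0}.$$
By (4.4), one error ratio has a positive lower bound independent of $N$. Now let $N\to\infty$.

ii) Take $\varepsilon=t/\beta$ with $|t-1|\le c$. Here $c$ is decreased so that $c<1$ and $t\bar y_i\le1-c$ for all such $t$ and all $i\le0$. For large $\beta$, Lemma 5 gives
$$\beta(y_0-q_0)=t+O(1/\beta),$$
uniformly in $N$. The left side is continuous in $t$, so it equals one for some $t$. By (4.4), the denominator of the update then vanishes at the regular iteration $i=0$. Again let $N\to\infty$.

iii) This time use $\bar Y_i=-\lambda_1^i(1,m_*)'$ and $\varepsilon=1/\beta$. Since $\bar y_i\le1/\Lambda$ for $i\le0$, Lemma 5 applies for large $\beta$. Uniformly in $N$, it gives
$$\beta y_0=-1+O(1/\beta),\qquad X_0=(0,m_*)+O(1/\beta).$$

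Let $X^*=X(-1/\beta)$, and let $\|\cdot\|_*$ be the corresponding norm of Lemma 6. Fix $\Lambda_0\in(1,\Lambda)$. Decrease $\rho_0$ so that, for all large $\beta$, we have $m\ge1+\Lambda_0$ on the ball $\|X-X^*\|_*\le\rho_0$. The function $k(m)$ is bounded and nonzero on this ball. For large $\beta$,
$$|\beta y_0|>\Lambda_0^{-1/2},\qquad\|X_0-X^*\|_*<\rho_0/2.\tag{4.7}$$

As long as $X_0,\dots,X_i$ lie in the ball, we have $|\beta y_{i+1}|\ge\Lambda_0^{i+1/2}$. Therefore
$$\Big|T_{i+1}+\frac1\beta\Big|=\frac1{\beta\,|1-\beta y_{i+1}|}=O(\Lambda_0^{-i}/\beta).$$
In particular the update is defined and $0<|h_i|<1$. Lemma 6 and the smoothness of $\Phi_T$ in $T$ give
$$\|X_{i+1}-X^*\|_*\le(1-c_1/\beta)\|X_i-X^*\|_*+O(\Lambda_0^{-i}/\beta).$$
For large $\beta$ the last terms sum to less than $\rho_0/2$. Hence all $X_i$ stay in the ball, $X_i\to X^*$, and $T_i\to-1/\beta$. The stated limit follows from (4.4) and $k(m_*)=2m_*$.

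The argument after (4.7) used only those inequalities and regularity up to $i=0$. For fixed $N$ these are open conditions on the initial data. ∎

### The direct step

At a regular iteration put $t=\zeta/\xi$ and $u=\operatorname{tr}E_{j+1}$. By (2.5) and (4.1),
$$E_{j+1}=u\begin{pmatrix}0&\sigma/t\\0&1\end{pmatrix},\qquad x_{j+2}=-u\xi\binom{\sigma}{t},\qquad s_{j+1}=\xi\binom{1+\sigma u}{(1+u)t}.\tag{4.8}$$
Let $Q=(1+\sigma u)^2+(1+u)^2t^2$. Resolving $x_{j+2}$ along and across $s_{j+1}$ gives
$$\xi_+=-\frac uQ\big[\sigma(1+\sigma u)+(1+u)t^2\big],\qquad\zeta_+=-\frac{\theta ut}{Q}.$$
By (4.1) and (4.2),
$$t_+=\frac{\theta t}{\sigma(1+\sigma u)+(1+u)t^2},\qquad u_+=\frac{\theta u(1+\sigma u)}{Q\,\big(1-\beta(1+u)\xi_+\big)}.\tag{4.9}$$

For small nonzero $\varepsilon,t_1$, take
$$E_1=\varepsilon\,(1,t_1)'(1,1),\qquad x_1=K_1^{-1}e_1.\tag{4.10}$$
This is a regular iteration with $t=t_1$ and $u=u_1=\varepsilon t_1/(1+\beta\varepsilon)$. By Lemma 4, with $p=(1,-1)'/\sqrt2$, it arises from a symmetric $H_0=I+O(\varepsilon)$.

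**Theorem 3.** Let the direct step be used on $F(x)=\frac12\|x\|^2$, $n=2$, with a constant $\theta\notin[0,2]$.

i) For every $\beta$ and $R$ there are arbitrarily good data for which some $H_j$ is not positive definite and has norm greater than $R$.

ii) If $\beta=0$ and $\theta>2$ or $\theta<-1$, there are arbitrarily good data for which
$$\|x_{j+1}\|/\|x_j\|\to|\theta-1|>1.$$

*Proof:* i) Fix $\varepsilon$ and $j$, and let $t_1\to0$. By (4.9), the first $j$ iterations are regular for small $t_1$, and
$$u_j\sim\theta^{j-1}u_1,\qquad t_j\sim(\theta/\sigma)^{j-1}t_1 .$$
In the coordinates of (4.8),
$$H_{j+1}\longrightarrow\begin{pmatrix}1&\sigma^j\varepsilon/(1+\beta\varepsilon)\\0&1\end{pmatrix}.$$
Since $|\sigma|>1$, a large $j$ makes the off-diagonal entry exceed $\max(R,2)$ in modulus. This proves i).

ii) Here $\Theta=|\theta|>1$. With $w=u/(1+u)$ and $b=1-\theta w$, (4.9) becomes
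$$w_+=\frac{\theta w}{1+t^2/b},\qquad t_+=\frac{\theta(1-w)}{b}\cdot\frac{t}{\sigma+t^2/b}.\tag{4.11}$$
Start from $w_1=\Theta^{1/2-N}$ and $t_1=N\Theta^{-N}$. This corresponds to $\varepsilon=O(1/N)$ in (4.10). We claim that, for a suitable $C$, all large $N$ and all $j\ge1$,
$$\Theta^{j-N-3/4}\le|w_j|\le\Theta^{j-N-1/4},\qquad|t_j|\le CN\,\Theta^{\min(j,N)-N}|\sigma|^{-j}.\tag{4.12}$$

Suppose that this holds up to $j$. The bounds on $w_i$ keep $b_i$ and $1-w_i$ away from zero. They also give
$$\left|\frac{\theta(1-w_i)}{b_i}\right|\le\begin{cases}\Theta\,\big(1+O(\Theta^{i-N})\big),&i<N,\\ 1+O(\Theta^{N-i}),&i\ge N.\end{cases}$$
The product of these factors for $i\le j$ is thus $O(\Theta^{\min(j,N)})$, with a constant independent of $C$.

The squares of the bounds on $t_i$ have sum $O\big(C^2N^3\min(\Theta,|\sigma|)^{-2N}\big)$, which tends to zero. Hence the products of the factors $1+t_i^2/b_i$, and of the factors $1+t_i^2/(\sigma b_i)$, tend to one uniformly in $j$. Multiplying out (4.11) proves (4.12) for $j+1$, if $C$ is chosen large first and $N$ afterwards.

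All $u_j,t_j$ are therefore finite and nonzero, and every iteration is regular. Moreover $|w_j|\to\infty$, so $u_j\to-1$, while $t_j\to0$. By (4.8),
$$\frac{\|x_{j+2}\|}{\|x_{j+1}\|}=|u_j|\sqrt{\frac{\sigma^2+t_j^2}{1+t_j^2}}\longrightarrow|\sigma|.$$
∎
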